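\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\lit}{\ell^{\star}_{\mathrm{it}}}
\newcommand{\lpr}{\ell^{\star}_{\mathrm{pr}}}
\newcommand{\lce}{\ell^{\star}_{\mathrm{c}}}

\title{Secure Decentralized Pliable Index Coding Beyond Circular Shifts: Feasibility with Large Overlaps and the Cost of Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure decentralized Pliable Index CODing (PICOD), $n$ users broadcast to one another so that each decodes one new message and learns nothing about any other single message that it lacks. For circular shift side information and linear codes, the infeasible cases are known, and doing without a server costs a factor of about three. This paper treats general side information sets. Its converse bounds hold for non-linear, randomized and interactive protocols with vanishing error and leakage.

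First, feasibility is completely characterized for instances with {\it large overlaps}: whenever two users share a message that a third lacks, they share at least $2n+2$ such messages. Such an instance is infeasible if and only if its side information sets form an acyclic hypergraph and no two users can perform a certain exchange. In every other case $n+1$ linear transmissions suffice, and $n/2-1$ may be necessary. Second, without the overlap condition, the users may need $\Omega(n^2)$ transmissions where a server needs two. This order is tight among the instances that have a linear code, and among all feasible instances in which each user holds at most $n$ messages.
\end{abstract}

\section{Introduction}

In Index Coding (IC)~\cite{bbjk}, a server broadcasts functions of $m$ independent messages to $n$ users. Every user already holds some of the messages and wants a prescribed new one. This paper is about the {\it secure decentralized pliable} variant introduced by Liu and Tuninetti~\cite{sd}. Its two basic questions are when a code exists, and how much is lost by having no server. The model combines the following three changes to IC.

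\paragraph{Pliability}
In Pliable Index CODing (PICOD)~\cite{bf}, the code designer chooses which new message each user gets. Thanks to this freedom, $O(\log^2 n)$ linear transmissions are enough for any side information sets~\cite{sf}.

\paragraph{Decentralized Communication}
In a peer-to-peer network the users themselves transmit, and each can encode only what it holds. Porter and Wootters~\cite{pw} showed that this at most doubles the length of a linear index code. Decentralized PICOD was studied in~\cite{dec}, where the loss in the solved cases is also at most a factor of two.

\paragraph{Secure Communication}
IC has been studied with security against eavesdroppers~\cite{dsc} and against the users themselves~\cite{pic,lsas}. Centralized PICOD in which no user may learn a second new message was considered in~\cite{sr,priv}.

The decentralized version was studied in~\cite{sd} for side information sets that are the circular shifts of an interval of size $s$. That paper lists infeasible cases and, for $m>2s$, bounds the length of linear codes from below by $3m/(2s)$. This is about three times the centralized length. The sequel~\cite{sd2} completes the list of linearly infeasible circular cases, meets the bound within an additive constant, and names other side information structures as the next step. More recently, \cite{target} gave a scheme for a family of intervals of increasing size with unequal demands. Each of these works concerns one particular structure, and the factor of three is proved there for linear codes.

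{\bf Contribution and Paper Organization:}
We consider side information sets with no symmetry and obtain the following.
\begin{enumerate}
\item We identify an obstruction that no protocol can overcome: the side information sets form an acyclic hypergraph, and no two users can carry out what we call an exchange.

\item If the overlaps are large, as defined in the abstract, this is the {\it only} obstruction. For these instances feasibility is decidable in polynomial time. Non-linear coding, interaction, and vanishing error and leakage make no further instance feasible, and $n+1$ linear transmissions always suffice. In the worst case this length is optimal within a factor of about two.

\item Without large overlaps the cost of decentralization can be quadratic. Among the instances with at most $n$ users, at most $s$ messages per user, and a linear code, the largest gap to the centralized length is $\Theta(n\min\{n,s\})$. For $s\le n$ the restriction to instances with a linear code can be removed.
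\end{enumerate}

We use several known ideas. The argument that one user can mimic another is taken from~\cite{priv,sd}. Lemma~\ref{lem:cut} extends the fact that two-party public discussion cannot increase conditional mutual information~\cite{ac,maurer}. Delivering a secret along two routes is standard in secure message transmission~\cite{ddwy,fy}, and so is the choice of generic coefficients in network coding~\cite{km}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Section~\ref{sec:inf} proves the infeasibility result, Section~\ref{sec:conv} the lower bounds on the length, and Section~\ref{sec:ach} the upper bounds.

\begin{table*}
\centering
\caption{Results for secure decentralized PICOD. The last two rows give worst-case values.}
\begin{tabular}{|l|l|l|l|}
\hline
Side information & Feasibility & Length & Gap to centralized\\
\hline
Circular shifts, $m>2s$, linear codes~\cite{sd,sd2} & explicit list & $3m/(2s)+O(1)$ & about $3$\\
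\hline
Any sets with large overlaps, any code (Theorem~\ref{thm:main}) & cyclic, or has an exchange & $\Theta(n)$, at most $n+1$ & $\Theta(n)$\\
\hline
Any sets of size at most $s$ (Theorem~\ref{thm:quad}) & a linear code is assumed & $\Theta(n\min\{n,s\})$ & $\Theta(n\min\{n,s\})$\\
\hline
\end{tabular}
\label{tab}
\end{table*}

\section{System Model}
\label{sec:model}

We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. We refer to a message by its index, and $W_A$ denotes the messages with indices in $A$.
\begin{enumerate}
\item The messages $w_1,\ldots,w_m$ are independent and uniform on $\{0,1\}^\kappa$, where $\kappa$ may be chosen freely.

\item User $u_j$, $j\in[n]$, {\it holds} the messages in $A_j\subsetneq[m]$ and {\it lacks} the others. Every message is held by some user. The sets $A_j$ form the {\it instance} and are known to all.

\item In a {\it code}, each $u_j$ broadcasts $\kappa\ell_j$ bits that are a function of $W_{A_j}$. All broadcasts together form the transcript $T$. The length is $\ell=\sum_j\ell_j$. The code is {\it linear} if its encoders are linear over $\mathbb F_2$.

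\item The code designer fixes a {\it demand} $d_j\notin A_j$ for each user. User $u_j$ must recover $w_{d_j}$ from $(T,W_{A_j})$ without error, and individual security requires
\begin{align}
I(w_e;T,W_{A_j})=0,\quad \forall e\notin A_j\cup\{d_j\}.
\label{eq:sec}
\end{align}

\item An instance is {\it feasible} if it has a code. As in~\cite{sd}, $\lit$ and $\ell^\star$ are the infima of the lengths of all codes and of linear codes. The infimum is denoted by $\lce$ if $T$ is instead sent by a server that holds all messages. Decoding a new message requires $\lce\ge1$.

\item Our converse bounds apply to a wider class. A {\it protocol} starts with free public randomness, independent of the messages and included in $T$. In each of finitely many slots, a prescribed user then sends a prescribed number of bits. Their distribution may depend on that user's messages and on the transcript so far. A sequence of protocols is {\it valid} if the error probabilities tend to zero, and so do the left sides of~\eqref{eq:sec} divided by $\kappa$. Let $\lpr$ be the infimum of $\liminf\ell$ over valid sequences. Then
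\[
\lpr\le\lit\le\ell^\star.
\]
\end{enumerate}

The results involve three properties of an instance.

\paragraph{Large overlaps}
For all $i\ne j$ and all $k$, the set $(A_i\cap A_j)\setminus A_k$ is empty or has at least $2n+2$ elements.

\paragraph{Exchange}
An exchange consists of users $u_j,u_k$ and messages $e\in A_j\setminus A_k$ and $e'\in A_k\setminus A_j$ such that every user holding all of $A_j\cap A_k$ holds exactly one of $e,e'$.

\paragraph{Acyclicity}
An instance is {\it acyclic} if there is a tree on the users in which the holders of each message form a connected subtree. Otherwise it is {\it cyclic}. Call two messages {\it adjacent} if some user holds both. By a theorem of Beeri, Fagin, Maier and Yannakakis~\cite{bfmy}, an instance is cyclic if and only if at least one of the following holds:
\begin{itemize}
\item[(C1)] the adjacency graph has a chordless cycle of length at least four;
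\item[(C2)] some set of pairwise adjacent messages is not contained in any $A_j$.
\end{itemize}

\section{Main results and Discussion}
\label{sec:main}

\begin{thm}[\bf Infeasible cases]
\label{thm:inf}
An acyclic instance without an exchange has no valid sequence of protocols, whatever their length.
\end{thm}

\begin{thm}[\bf Feasibility with large overlaps]
\label{thm:main}
For an instance with large overlaps, the following are equivalent:
\begin{enumerate}
\item it has a valid sequence of protocols;
\item it is cyclic or has an exchange;
\item it has a linear code of length at most $n+1$.
\end{enumerate}
Moreover, for every even $n\ge10$ there is a feasible instance with large overlaps for which $\lce\le2$ and $\lpr\ge n/2-1$.
\end{thm}

\begin{thm}[\bf Quadratic gap to the centralized setting]
\label{thm:quad}
For all $p\ge1$ and $L\ge2$ there is an instance with $n=6p+2L+3$ users, each holding at most $4p+3$ messages, such that
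\begin{align}
\lce\le2,\qquad \frac{pL}{2}\le\lpr\le\ell^\star\le pL+2.
\label{eq:quad}
\end{align}
Conversely, every instance with a linear code has $\ell^\star\le n(n-1)$, and every feasible instance with at most $s$ messages per user has $\lit\le ns$.
\end{thm}

Table~\ref{tab} compares these results with the circular case. Some comments follow.
\begin{itemize}
\item Large overlaps allow every pattern of side information. If the users hold arbitrary sets of files, and each file consists of at least $2n+2$ messages, the condition holds. Demands and security then refer to single messages, not to whole files.

\item Condition 2) of Theorem~\ref{thm:main} can be tested in polynomial time, using~\cite{ty} for acyclicity and enumeration for exchanges. Some overlap assumption is needed: the circular instance $(m,s)=(5,3)$ satisfies (C2) but is infeasible~\cite{priv,sd}. Theorem~\ref{thm:inf} needs none, and contains the case $s=1$, $m\ge3$ of~\cite{sd}.

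\item Given $n\ge13$ and $s\ge7$, take
\[
p=\min\left\{\left\lfloor\tfrac{s-3}{4}\right\rfloor,\left\lfloor\tfrac{n-1}{12}\right\rfloor\right\},\quad
L=\left\lfloor\tfrac{n-3-6p}{2}\right\rfloor .
\]
Then $pL=\Omega(n\min\{n,s\})$, which gives the last row of Table~\ref{tab}. In particular, giving one message to each user can take far more transmissions than there are users.

\item The quadratic cost comes from the two constraints together. The instance in~\eqref{eq:quad} is solved by two transmissions if a server is available, and also by two if security is dropped.

\item We do not determine the optimal length of each individual instance. For instances that have only non-linear codes, the only upper bound we claim is $ns$.
\end{itemize}

\section{Infeasible cases}
\label{sec:inf}

We first develop the tools used in all the converse proofs. Fix a valid sequence of protocols. Pass to a subsequence along which the length tends to its lower limit, the demands are constant, each $\ell_j$ converges in $[0,\infty]$, and
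\[
h(A):=\lim H(W_A\mid T)/\kappa
\]
exists for all $A\subseteq[m]$. We keep the name $\ell_j$ for its limit. Put
\begin{align*}
h(A|B)&=h(A\cup B)-h(B),\\
J(P;Q|S)&=h(P|S)-h(P|Q\cup S).
\end{align*}
These quantities obey the usual Shannon inequalities, and $h(e)\le1$ for each message $e$. Fano's inequality and security give
\begin{align}
h(d_j|A_j)=0,\qquad h(e|A_j)=1\quad\forall e\notin A_j\cup\{d_j\}.
\label{eq:h}
\end{align}
We say that $A$ {\it determines} $e$ if $h(e|A)=0$.

\paragraph{Cuts}
A {\it cut} is a partition $(P,S,Q)$ of $[m]$, with empty parts allowed. A user {\it crosses} the cut if it holds a message in $P$ and a message in $Q$.

\begin{lem}
\label{lem:cut}
For every cut and every $C\subseteq S$,
\[
J(P;Q|S)\le\sum_{u_j\text{ crossing}}\min\big\{\ell_j,\ |A_j\setminus C|-h(A_j|C)\big\}.
\]
\end{lem}

\begin{IEEEproof}
In one protocol, follow $I(W_P;W_Q|W_S,T')$ as the partial transcript $T'$ grows. It starts at zero. When $u_j$ sends $X$, the chain rule shows that it changes by
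\[
I(W_P;X|W_{Q\cup S},T')-I(W_P;X|W_S,T').
\]
If $u_j$ holds nothing in $P$, the first term vanishes, so there is no increase. By symmetry the same is true if $u_j$ holds nothing in $Q$. For a crossing user, the increase is at most
\begin{align*}
&H(X|W_{Q\cup S},T')-H(X|W_{[m]},T')\\
&\quad\le H(X|W_C,T')-H(X|W_{A_j\cup C},T')\\
&\quad=I(W_{A_j};X|W_C,T').
\end{align*}
Here we used that, given $T'$, the variable $X$ depends on the messages only through $W_{A_j}$. The sum of the last expression over the slots of $u_j$ is at most the number of bits that $u_j$ sends. By the chain rule it is also at most
\[
I(W_{A_j};T|W_C)=\kappa|A_j\setminus C|-H(W_{A_j}|W_C,T).
\]
Divide by $\kappa$ and take the limit.
\end{IEEEproof}

\begin{lem}
\label{lem:sep}
Suppose a cut has $J(P;Q|S)<1$, and some user holds nothing in $Q$ and demands $e\in Q$. Then every user that holds all of $S$ holds or demands $e$. The same is true with $P$ in place of $Q$.
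\end{lem}

\begin{IEEEproof}
The set $P\cup S$ determines $e$, so $h(e|S)=J(P;e|S)<1$. Now apply~\eqref{eq:h}.
\end{IEEEproof}

\begin{lem}
\label{lem:iso}
Suppose $u_j$ shares no message with any other user, and no message is held by all the other users. Then nobody demands a message in $A_j$.
\end{lem}

\begin{IEEEproof}
Nobody crosses the cut $(A_j,\emptyset,[m]\setminus A_j)$. Suppose some user demands $z\in A_j$. By Lemmas~\ref{lem:cut} and~\ref{lem:sep}, every user holds or demands $z$, and also holds or demands $d_j$. Some user other than $u_j$ lacks $d_j$. It lacks $z$ as well, so it would have two demands.
\end{IEEEproof}

\paragraph{Proof of Theorem~\ref{thm:inf}}
We show that an acyclic instance with a valid sequence has an exchange. Take a tree as in the definition of acyclicity. The holders of $d_j$ form a nonempty subtree that does not contain $u_j$. Let $u_j$ select the first edge of the path to that subtree. There are $n$ users and $n-1$ edges, so some edge $u_ju_k$ is selected by both of its ends.

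Deleting this edge splits the users into two sides. A message held on both sides belongs to $S=A_j\cap A_k$, because its holders are connected. Let $P$ and $Q$ consist of the messages outside $S$ that are held on the side of $u_j$ and of $u_k$, respectively. Then $(P,S,Q)$ is a cut that nobody crosses, and $d_j\in Q$, $d_k\in P$.

By Lemmas~\ref{lem:cut} and~\ref{lem:sep}, a user that holds all of $S$ holds or demands each of $d_j,d_k$. It has only one demand, so it holds at least one of them. It does not cross the cut, so it holds exactly one. In particular, $d_k\in A_j\setminus A_k$ and $d_j\in A_k\setminus A_j$. This is an exchange. \hfill$\blacksquare$

\section{Converse bounds}
\label{sec:conv}

\subsection{A linear bound with large overlaps}
\label{sec:ring}

Let $n=2L+2$ with $L\ge4$. Take disjoint blocks $B_1,\ldots,B_L,C,Z_1,Z_2$ of $2n+2$ messages each, and put $B_{L+1}=B_1$. In this section we name each user by its side information set. The users are
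\[
R_i=B_i\cup B_{i+1}\cup C\quad\text{and}\quad B_i\cup C\qquad(i\in[L]),
\]
together with $Z_1$ and $Z_2$. The overlaps are large. Taking one message from each $B_i$ gives a chordless cycle, so the instance is cyclic.

Suppose $R_L$ has limiting length less than $1$. By Lemma~\ref{lem:iso}, each $R_i$ demands a message in some block $B_t$. For $i\in[L-1]$, say that $R_i$ points right if $t>i+1$ and left if $t<i$. Then $R_1$ points right and $R_{L-1}$ points left. Hence for some $i\in[2:L-1]$, $R_{i-1}$ points right and $R_i$ points left.

Consider the cut with $P=B_1\cup\cdots\cup B_{i-1}$ and $S=B_i\cup C$. Only $R_L$ crosses it, so $J(P;Q|S)<1$. By Lemma~\ref{lem:sep}, the user $B_i\cup C$ demands both a message in $Q$ and a message in $P$, which is impossible.

By symmetry each $R_i$ has length at least $1$. Therefore $\lpr\ge L=n/2-1$.

\subsection{The quadratic bound}
\label{sec:quad}

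\paragraph{The Instance}
For $i\in[0:L]$ and $j\in[p]$, take a pair of messages $F_{i,j}=\{f_{i,j},f'_{i,j}\}$. There are six more messages, $g,a,b,c,z,z'$. Let $K_i=\bigcup_jF_{i,j}$ for $i\ne1$, and $K_1=\{g\}\cup\bigcup_jF_{1,j}$. Write $K_{<i}=\bigcup_{t<i}K_t$, and similarly $K_{>i}$ and $K_{\ge i}$. Order each of $K_0$ and $K_L$ as
\[
f_{i,1},f'_{i,1},f_{i,2},f'_{i,2},\ldots,f_{i,p},f'_{i,p}.
\]
Put $C=\{a,c\}$. The {\it guards} are the users $B\cup C$, where $B$ is one of the following:
\begin{enumerate}
\item an initial segment of $K_0$ or of $K_L$, possibly empty or the whole block;
\item a triple $F_{0,j}\cup\{f_{L,j}\}$, $j\in[p]$;
\item a block $K_i$, $i\in[L-1]$;
\item a union $K_{i-1}\cup K_i$, $i\in[L]$. We call this guard {\it relay}~$i$.
\end{enumerate}
There are $5p+2L$ guards. The {\it receivers} are the $p$ users $F_{0,j}\cup F_{L,j}\cup\{c\}$. The last three users are $\{b,c\}$, $\{a,b\}$ and $\{z,z'\}$. Thus $n=6p+2L+3$, and nobody holds more than $4p+3$ messages.

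The guards will make the receivers' own transmissions useless. Each receiver will then need correlation between its two pairs, and this correlation must be carried by every relay.

\paragraph{The Receivers Cannot Help}
By Lemma~\ref{lem:iso}, nobody demands $z$ or $z'$. Let $e_0$ be the demand of the guard $C$. Every guard determines $e_0$. Hence each guard $B\cup C$ with $e_0\notin B$ demands $e_0$, and
\begin{align}
h(e|B\cup C)=1\qquad\forall e\notin B\cup C\cup\{e_0\}.
\label{eq:guard}
\end{align}

Suppose $e_0\in K_0\cup K_L$, and let $B$ be the initial segment that precedes it. Then $B\cup\{e_0\}\cup C$ is also a guard. The guard $B\cup C$ can mimic it and so determines its demand, contrary to~\eqref{eq:guard}. Therefore $e_0\notin K_0\cup K_L$.

Applying~\eqref{eq:guard} along the initial segments now gives
\begin{align}
h(K_0|C)=h(K_L|C)=2p.
\label{eq:ind}
\end{align}
The guard $K_0\cup C$ gives $h(f_{L,j}|F_{0,j}\cup C)=1$, and the $j$-th triple gives $h(f'_{L,j}|F_{0,j}\cup\{f_{L,j}\}\cup C)=1$. Hence $h(F_{0,j}\cup F_{L,j}|C)=4$. It follows that {\it the receivers and the guards of type 2) contribute zero in Lemma~\ref{lem:cut} whenever $C\subseteq S$.}

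\paragraph{The Demands Are Forced}
Let $\pi_i$ be the cut with $P=K_{<i}$ and $S=K_i\cup C$. Only receivers and guards of type 2) can cross it, so it has $J(P;Q|S)=0$. The same is true of the cut $\pi=(K_{\ge0},C,\{b,z,z'\})$, which nobody crosses.

Suppose $e_0\in K_i$ for some $i\in[L-1]$, and let $e$ be the demand of relay $i$. We apply Lemma~\ref{lem:sep} three times.
\begin{itemize}
\item If $e=b$, then the cut $\pi$ shows that the guard $C$ demands $b$. But it demands $e_0$.
\item If $e\in K_{<i-1}$, then $\pi_{i-1}$ shows that the guard $K_{i-1}\cup C$ demands $e$. But it too demands $e_0$.
\item So $e\in K_{>i}$, and $\pi_i$ shows that the guard $K_i\cup C$ demands $e$.
\end{itemize}
The same argument for relay $i+1$, with the cuts $\pi$, $\pi_{i+1}$ and $\pi_i$, shows that $K_i\cup C$ demands a message in $K_{<i}$. This is a contradiction. The only remaining possibility is $e_0=b$.

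The guard $C$ can now mimic the user $\{b,c\}$, whose demand must therefore be $a$. So any user that holds $c$ and determines one of $a,b$ determines both. Hence no receiver demands $a$ or $b$, and receiver $j$ demands a message
\[
g_j\in K_{\ge0}\setminus(F_{0,j}\cup F_{L,j}).
\]
Neither of its two pairs reveals anything about this message:
\begin{align}
h(g_j|F_{0,j}\cup C)=h(g_j|F_{L,j}\cup C)=1.
\label{eq:half}
\end{align}
For the first equality, use~\eqref{eq:ind} if $g_j\in K_0$, and~\eqref{eq:guard} with $B=K_0$ otherwise. The second is proved in the same way.

\paragraph{Final Step}
Fix $i\in[L]$. If $g_j\in K_{\ge i}$, then~\eqref{eq:half} and decoding give
\[
J(F_{0,j};K_{\ge i}|C)\ge J(F_{0,j};g_j|F_{L,j}\cup C)=1.
\]
By~\eqref{eq:ind}, $h(K_0|C)=\sum_jh(F_{0,j}|C)$. Subadditivity of $h(\,\cdot\,|K_{\ge i}\cup C)$ then yields
\begin{align*}
J(K_{<i};K_{\ge i}|C)&\ge J(K_0;K_{\ge i}|C)\\
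&\ge\sum_jJ(F_{0,j};K_{\ge i}|C)\ge|\{j:g_j\in K_{\ge i}\}|.
\end{align*}
The same argument with $K_L$ in place of $K_0$ bounds the left side from below by $|\{j:g_j\in K_{<i}\}|$. The two counts add up to $p$, so $J(K_{<i};K_{\ge i}|C)\ge p/2$.

Now take the cut with $P=K_{<i}$ and $S=C$. Apart from users that contribute zero, only relay $i$ crosses it. By Lemma~\ref{lem:cut}, relay $i$ has length at least $p/2$. Summing over the relays gives $\lpr\ge pL/2$.

\section{Achievable schemes}
\label{sec:ach}

We use the standard security test for linear codes (cf.~\cite{dsc}). Suppose that for every $\delta$ one can add $\delta$ to $w_e$, and adjust other messages, without changing $(T,W_{A_k})$. Then $w_e$ is uniform given $(T,W_{A_k})$, since the adjustment is a bijection between the message tuples consistent with that view.

\subsection{Instances with large overlaps}

We prove that 2) implies 3) in Theorem~\ref{thm:main}. This gives the equivalence, because 3) trivially implies 1), and 1) implies 2) by Theorem~\ref{thm:inf}. Regard the messages as elements of $\mathbb F_{2^\kappa}$, where $2^\kappa>nm$.

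\paragraph{Keys}
Each scheme below selects a set $D$ of at most $n$ messages that contains all the demands. It also uses at most $n+1$ {\it keys}. A key for two distinct users $u_i,u_j$ is a linear combination of the messages in $(A_i\cap A_j)\setminus D$. We call it {\it hidden} from $u_k$ if $A_i\cap A_j\not\subseteq A_k$. A user can compute every key that is not hidden from it.

\begin{lem}
\label{lem:key}
The coefficients of the keys can be chosen so that the following holds for every $u_k$ and every $e\notin A_k\cup D$. The keys hidden from $u_k$ and the messages in $A_k\cup D\cup\{e\}$ are linearly independent forms.
\end{lem}

\begin{IEEEproof}
Treat the coefficients as distinct indeterminates, and fix $k$ and $e$. By the overlap condition, each hidden key involves at least $(2n+2)-n-1=n+1$ messages outside $A_k\cup D\cup\{e\}$. We can therefore assign distinct such messages to the hidden keys. The corresponding minor of the coefficient matrix is a nonzero polynomial, of degree at most one in each indeterminate.

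The product of these minors over all $(k,e)$ is nonzero and has degree at most $nm<2^\kappa$ in each indeterminate. So it does not vanish at some point over $\mathbb F_{2^\kappa}$.
\end{IEEEproof}

Every transmission below is a sum of keys and of messages in $D$. By Lemma~\ref{lem:key}, the messages outside $D$ are then secure. The lemma also lets us vary the hidden keys and the messages in $D\setminus A_k$ freely while $W_{A_k}$ stays fixed. For $e\in D\setminus(A_k\cup\{d_k\})$, it thus suffices to cancel a shift of $w_e$ by shifting keys hidden from $u_k$.

\paragraph{First Stage}
Let a user $v$ hold distinct messages $e_1,\ldots,e_q\in D$, where $q\ge0$. Let $\mathcal H$ be the set of users that hold all of them. A user $u_j\notin\mathcal H$ is assigned as its demand the first $e_i$ that it lacks.

All users that lack $e_1$ are served together: $v$ sends $w_{e_1}$ uncoded. For each other $u_j\notin\mathcal H$, the user $v$ sends
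\[
w_{d_j}+\bar y_j,
\]
where $\bar y_j$ is a new key for $v$ and $u_j$, used nowhere else.

The messages $e_1,\ldots,e_q$ will appear in no other transmission. Suppose $u_k$ neither holds nor demands $e_i$. Then it lacks some $e_t$ with $t<i$. Every user that demands $e_i$ shares $e_t$ with $v$, so its key is hidden from $u_k$. Shifting these keys cancels a shift of $w_{e_i}$. Thus $e_1,\ldots,e_q$ are secure.

It remains to choose the list and serve $\mathcal H$. Note that a key for two users in $\mathcal H$ is hidden from every user outside $\mathcal H$.

\paragraph{Instances with an Exchange}
Let $u_j,u_k,e,e'$ be an exchange. For each user that does not hold all of $A_j\cap A_k$, choose a message of this set that it lacks. List the chosen messages as $e_1,\ldots,e_q$. Then $q\le n-2$, and $\mathcal H$ consists of the holders of $A_j\cap A_k$. Let $D=\{e_1,\ldots,e_q,e,e'\}$, and run the first stage with $v=u_j$.

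Each $u_i\in\mathcal H$ lacks exactly one of $e,e'$, and this is its demand. If it lacks $e$, then $u_j$ sends $w_e+\bar y_i$ with a new key for $u_j$ and $u_i$. Otherwise $u_k$ sends $w_{e'}+\bar y_i$ with a new key for $u_k$ and $u_i$.

Every user in $\mathcal H$ holds or demands each of $e,e'$. For any other user, all the new keys are hidden, and they cancel a shift of $w_e$ or $w_{e'}$. The scheme is therefore secure. It uses at most $n$ keys and $n$ transmissions.

\paragraph{Cyclic Instances}
We first find distinct messages $e_1,\ldots,e_q,g$ with $2\le q\le n-1$, and distinct users $v_1,\ldots,v_r$ with $r\ge3$. Let $y_i$ be a key for $v_{i-1}$ and $v_i$, with indices modulo $r$. We require:
\begin{itemize}
\item[(P1)] $v_1\in\mathcal H$, $v_2$ holds $g$, and no user in $\mathcal H$ holds $g$;
\item[(P2)] $v_2,\ldots,v_{r-1}$ lack $e_1$;
\item[(P3)] for each user outside $\mathcal H$ that lacks $g$, either $y_2$ is hidden, or all of $y_3,\ldots,y_r,y_1$ are hidden.
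\end{itemize}

In case (C1), let $e_1,\ldots,e_r$ be a chordless cycle with $r\ge4$, and let $v_i$ hold $e_i$ and $e_{i+1}$. No user holds three messages of the cycle, so the $v_i$ are distinct. Take $q=2$ and $g=e_3$. Then (P1) and (P2) hold. The key $y_i$ is hidden from every user that lacks $e_i$. Consider a user outside $\mathcal H$ that lacks $e_3$. If it lacks $e_2$, then $y_2$ is hidden. If it holds $e_2$, then it lacks $e_1$, and it lacks $e_4,\ldots,e_r$ because there are no chords. This proves (P3).

In case (C2), let $\{e_1,\ldots,e_q,g\}$ be a minimal set of pairwise adjacent messages that no user holds entirely. Then $q\ge2$. By minimality, for each element some user holds all the others and lacks that one. These users are distinct, so $q+1\le n$. Take $r=3$, and let $v_1,v_2,v_3$ be such users for $g,e_1,e_2$, respectively. Again (P1) and (P2) hold. Consider a user outside $\mathcal H$ that lacks $g$. If it lacks one of $e_2,\ldots,e_q$, then $y_2$ is hidden. Otherwise it lacks $e_1$. Since $v_3,v_1$ share $e_1$ and $v_2,v_3$ share $g$, both $y_1$ and $y_3$ are hidden. This proves (P3).

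Now let $D=\{e_1,\ldots,e_q,g\}$, and run the first stage with $v=v_1$. All users in $\mathcal H$ demand $g$. The remaining transmissions are
\begin{align*}
v_2:&\quad w_g+y_2+y_3,\\
v_i:&\quad y_i+y_{i+1}&&(i\in[3:r]),\\
v_1:&\quad y_1+y_2+\bar y_j&&(u_j\in\mathcal H\setminus\{v_1\}),
\end{align*}
where $\bar y_j$ is a new key for $v_1$ and $u_j$. The transmissions in the first two lines add up to $w_g+y_1+y_2$. So $v_1$ decodes $w_g$, and the third line lets the other users in $\mathcal H$ decode it too.

For security, take a user outside $\mathcal H$ that lacks $g$, and add $\delta$ to $w_g$. Following (P3), add $\delta$ either to $y_2$ or to all of $y_3,\ldots,y_r,y_1$. The first two lines are unchanged, while $y_1+y_2$ changes by $\delta$. Adding $\delta$ to the hidden keys $\bar y_j$ restores the third line. Hence $g$ is secure.

The user $v_1$ needs no key $\bar y_j$, and by (P2) neither do $v_2,\ldots,v_{r-1}$. So at most $n-r+1$ such keys are used in total, each in one transmission. The scheme has at most $r+(n-r+1)=n+1$ keys, as Lemma~\ref{lem:key} requires. Its length is at most
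\[
1+(r-1)+(n-r+1)=n+1.
\]

\subsection{Codes for the instances of Section~\ref{sec:conv}}

\paragraph{Centralized Codes}
In the instance of Section~\ref{sec:ring}, choose distinct messages $c\in C$, $z,z'\in Z_1$ and $a,b\in Z_2$. In Section~\ref{sec:quad} these five messages are already named. In both cases the server sends
\[
w_c+w_z\qquad\text{and}\qquad w_a+w_b+w_{z'}.
\]
The two sums have no common term. A user decodes from a sum if it lacks exactly one of its terms, and otherwise learns nothing from it about any single message. So each holder of $c$ gets only $z$, the holder of $z,z'$ gets only $c$, and the holder of both $a,b$ gets only $z'$. Thus $\lce\le2$.

The instance of Section~\ref{sec:ring} is cyclic and has large overlaps, so it is feasible. This completes the proof of Theorem~\ref{thm:main}. If security is dropped, both instances are solved by two users sending $w_c$ and $w_z$.

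\paragraph{A Decentralized Code of Length $pL+2$}
In the instance of Section~\ref{sec:quad}, the guard $C$ sends $w_c$, and the user $\{a,b\}$ sends $w_a+w_b$. For each $j\in[p]$, relay $i$ sends the sum of the four messages in $F_{i-1,j}\cup F_{i,j}$. Relay $1$ also adds $w_g$ to each of its sums.

The guards decode $b$, the user $\{b,c\}$ decodes $a$, and the users $\{a,b\}$ and $\{z,z'\}$ decode $c$. Receiver $j$ adds up the $j$-th sums of all the relays, removes its own four messages, and obtains $g$.

Each of the following sets meets every transmission in an even number of terms:
\begin{gather*}
\{z\},\quad\{z'\},\quad\{a,b\},\quad F_{i,j},\quad V_j=\{f'_{i,j}:i\in[0:L]\},\\
G_0=\{g\}\cup\{f'_{0,j}:j\in[p]\},\\
G_1=\{g\}\cup\{f'_{i,j}:i\in[L],\ j\in[p]\}.
\end{gather*}
Adding $\delta$ to all messages of such a set leaves $T$ unchanged. Let $e$ be a message that a given user neither holds nor demands; note that $e\ne c$. We need a listed set that contains $e$ and no message of the user.
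\begin{itemize}
\item For $e\in\{z,z'\}$ use $\{e\}$. If $e\in\{a,b\}$, the user holds neither, and we use $\{a,b\}$.
\item If $e\in F_{i,j}$ and the user holds nothing in this pair, use $F_{i,j}$.
\item If $e\in F_{i,j}$ and the user holds the other element, then $e=f'_{i,j}$ and the user is a guard of type 1) or 2). Use $V_j$ or $G_1$, respectively.
\item If $e=g$ and the user holds nothing in $K_0$, use $G_0$. Otherwise the user is the guard of a segment of $K_0$ or of a triple, and we use $G_1$.
\end{itemize}
The code is therefore secure, which proves~\eqref{eq:quad}.

The server's code of length two has different demands from this one. Even with the present demands, a server needs only $p+2$ transmissions, since it can send the $p$ totals that the receivers compute. The gap is then still at least $L/6$.

\subsection{Shortening an arbitrary code}

It remains to prove the two upper bounds in Theorem~\ref{thm:quad}. Let $x_i$ be the broadcast of $u_i$ in a given code. If $|A_i|\le s$, then $x_i$ takes at most $2^{\kappa s}$ values and can be relabeled with $\kappa s$ bits. Hence $\lit\le ns$.

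If the code is linear, the decoders can be taken to be linear. Since $x_j$ is a function of $W_{A_j}$, there are matrices $M_{ji}$ and $N_j$ with $\kappa$ rows such that
\[
w_{d_j}=\sum_{i\ne j}M_{ji}x_i+N_jW_{A_j}.
\]
Let $u_i$ send the $n-1$ vectors $M_{ji}x_i$, $j\ne i$, instead of $x_i$. Every user still decodes. The new transcript is a function of the old one, so it is still secure. Hence $\ell^\star\le n(n-1)$. \hfill$\blacksquare$

\end{document}
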